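\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Estimation of the kernel of a fractional stable process\\ on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study processes obtained by integrating the kernel $x_+^{H-1/\alpha}f(x)$ against a symmetric $\alpha$-stable L\'evy motion, where $1<\alpha<2$, $1/\alpha\le H<1$ and $f(0)=1$. We ask what $n$ equidistant observations of one path on $[0,1]$ reveal about the function $f$. For the process started at rest and $f$ in a ball of $C^m$, $m\ge3$, the minimax rate in probability for $f(x)$, $0<x\le1$, is
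\[
n^{-(1/\alpha-1/2)(1-x)+o(1)}.
\]
The exponent is linear in the lag $x$ and does not depend on $m$. For the process with stationary increments and $f$ in a weighted Denjoy--Carleman ball, consistent estimation is possible if and only if the class is quasi-analytic. Our estimators require no knowledge of the scale, of $\alpha$ or of $H$.
\end{abstract}

\section{Introduction}\label{sec1}

A Gaussian process observed on a bounded interval usually reveals only its local behaviour. The roughness and the local scale of a path can be estimated, but mean reversion and range parameters cannot, since changing them leads to equivalent laws; see \cite{Hi,Zh}. To learn the memory of such a process one has to let the time horizon grow.

The simplest non-Gaussian counterpart of fractional Brownian motion is the linear fractional stable motion. It is the case $f\equiv1$ of the model
\begin{equation}\label{B}
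Y_t=\int_\R\{g(t-s)-g(-s)\}\,dL_s,\qquad g(x)=x_+^{H-1/\alpha}f(x),\qquad f(0)=1,\tag{B}
\end{equation}
where $L$ is a symmetric $\alpha$-stable L\'evy motion with scale $\sigma>0$. We also consider the same system started at rest,
\begin{equation}\label{A}
Y_t=\int_0^tg(t-s)\,dL_s.\tag{A}
\end{equation}
In both models $g(x)$ is the response at lag $x$ to a unit shock. The data are $Y_{i/n}$, $0\le i\le n$, and $L$ is not observed.

Building on the limit theory of \cite{BLP}, Mazur, Otryakhin and Podolskij \cite{MOP} estimated $(\sigma,\alpha,H)$ when $f\equiv1$. Further parametric results appear in \cite{LP,MP}. Remark 3.3 of \cite{MOP} explains that the method extends to a general $f$, and states that $f$ itself cannot be inferred from a fixed time interval. The nonparametric kernel estimators of \cite{BFK,KSS} accordingly use a growing horizon. The authors of \cite{KSS} consider consistent estimation on a fixed interval unlikely in the stable case, but note that they have no proof. On the other hand, finitely many drift parameters of a Markovian equation with stable noise can be estimated on a fixed interval, with error of order $n^{1/2-1/\alpha}$ \cite{AJ,CG,Ma}. These are the closest earlier results known to us. They cover the Ornstein--Uhlenbeck kernel, for which $H=1/\alpha$ and $f(x)=e^{-\theta x}$.

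We determine when and how well $f$ can be estimated for $1<\alpha<2$ and $1/\alpha\le H<1$. This is the continuous case, in which the remark of \cite{MOP} is made, together with its boundary $H=1/\alpha$. There are two main results.

\begin{itemize}
\item In model \eqref{A}, over a ball of $C^m$ with $m\ge3$, the value $f(x)$ can be estimated with error $n^{-(1/\alpha-1/2)(1-x)}$ up to a power of $\log n$. No estimator has a better exponent, however large $m$ is (Theorem \ref{main}).
\item In model \eqref{B}, suppose that $|f|\le M_0$ and $|f^{(j)}(x)|\le M_j/(1+x)$ for $j\ge1$, where $(M_j)$ is log-convex and $M_0>1$. If $\sum M_{j-1}/M_j=\infty$, then $f$ can be estimated consistently at all lags, including those longer than the observation window. Otherwise it cannot be estimated consistently at any positive lag, even from a continuous record (Theorem \ref{dich}).
\end{itemize}

The upper bounds rest on a reconstruction of $L$ that does not use $f$. In model \eqref{A} it leaves a Laplace deconvolution problem whose convolution kernel is the white noise $dL$. Laplace deconvolution with a regular deterministic kernel is studied in \cite{APR,Va}. Our problem is far less stable, because the Laplace transform of $dL$ has zeros deep in the right half-plane. Each zero gives a perturbation of $f$ that is almost invisible. Since the zeros are random, the lower bound uses alternatives that are selected by the data. In model \eqref{B} there is a second obstruction: the remote past of $L$, acting through the tail of $g$, can imitate any smooth function on the window.

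Section \ref{sec2} introduces the notation and the reconstruction of $L$. Sections \ref{sec3} and \ref{sec4} treat models \eqref{A} and \eqref{B}, respectively. Section \ref{sec5} contains the proofs.

\section{First properties and recovery of the driving motion}\label{sec2}

\subsection{Notation and a drift representation}

Throughout, $\sigma>0$, $\alpha\in(1,2)$ and $H\in[1/\alpha,1)$ are fixed. We put
\[
d=H-1/\alpha\in[0,1/2),\qquad \gamma=1/\alpha-1/2,\qquad \eps=n^{-\gamma},\qquad\lambda=\log(1/\eps),
\]
and note that $n^{-1/2}\le n^{-1/(2\alpha)}\le\eps$. Let $p(x)=x^d1_{\{x>0\}}$, so that $g=pf$, and let $\|f\|_{C^m}=\max_{j\le m}\|f^{(j)}\|_\infty$. For $R>1$ the parameter sets in the two models are
\begin{align*}
\mathcal A_m(R)&=\{f\in C^m[0,1]:\ f(0)=1,\ \|f\|_{C^m}\le R\},\\
\mathcal B_m(R)&=\{f\in C^m[0,\infty):\ f(0)=1,\ |f|\le R,\ |f^{(j)}(x)|\le R/(1+x)\text{ for }1\le j\le m\}.
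\end{align*}
We write $U_n=\tO(a_n)$ if $\sup_f\PP_f(|U_n|>a_n\log^cn)\to0$ for some constant $c$, the supremum being taken over the parameter set under consideration. Positive constants $C,c$ may change between occurrences. They may depend on that set, but not on $f$ or $n$.

The first lemma shows that $f$ acts as a random drift added to $L$.

\begin{lem}\label{drift}
Let $f\in\mathcal A_m(R)$, $m\ge3$, in model \eqref{A}, or $f\in\mathcal B_m(R)$, $m\ge4$, in model \eqref{B}. There is a unique $k\in C^{m-2}[0,1]$ with $g=p+p*k$ on $[0,1]$, that is,
\begin{equation}\label{fk}
f(x)=f_k(x):=1+x\int_0^1(1-v)^dk(xv)\,dv,
\end{equation}
and $\|k\|_{C^{m-2}}\le C$. With $(k*dL)_t=\int_0^tk(t-s)\,dL_s$ we have, for $t\in[0,1]$,
\begin{equation}\label{rep}
Y_t=\int_0^tp(t-s)\,(dL_s+b_s\,ds),\qquad b=k*dL+r .
\end{equation}
Here $r=0$ in model \eqref{A}. In model \eqref{B}, $r$ has paths in $C^{m-3}(0,1]$ and
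\begin{equation}\label{rbound}
\E|r^{(j)}_t|\le Ct^{1/\alpha-1-j},\qquad 0\le j\le m-3 .
\end{equation}
\end{lem}

\subsection{Review of some tools}

Stable integrals satisfy $\E|\int\phi\,dL|\le C\|\phi\|_{L^\alpha}$. For real $\phi,\psi\in L^\alpha$ we also have (\cite{PTA}; see \cite[Lemma 6.3]{MOP})
\begin{equation}\label{cov}
\Big|\E e^{\ii\int(\phi+\psi)dL}-\E e^{\ii\int\phi\,dL}\,\E e^{\ii\int\psi\,dL}\Big|\le C\int|\phi\psi|^{\alpha/2}.
\end{equation}

We will use the causal fractional B-spline of Unser and Blu \cite{UB},
\[
\kappa(x)=\frac1{\Gamma(d+1)}\sum_{j\ge0}(-1)^j\binom{d+1}jp(x-j).
\]
It vanishes for $x\le0$, equals $1_{(0,1]}$ if $d=0$, and is continuous if $d>0$. Moreover,
\begin{equation}\label{spline}
|\kappa(x)|\le C(1+|x|)^{-2-d},\qquad\sum_{i\in\mathbb Z}\kappa(x+i)=1,\qquad\int\kappa=1 .
\end{equation}
The decay is \cite[Theorem 3.1]{UB}. The two identities then follow by Poisson summation, since the Fourier transform of $\kappa$ is $((1-e^{-\ii y})/(\ii y))^{d+1}$.

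Finally, we recall the estimators of $(H,\alpha)$ from \cite[Section 3]{MOP}. With $\Delta_i^lY=Y_{i/n}-2Y_{(i-l)/n}+Y_{(i-2l)/n}$ and sums over $4\le i\le n$, set
\[
\wh H=4\log_2\frac{\sum_i|\Delta^2_iY|^{1/4}}{\sum_i|\Delta^1_iY|^{1/4}},\qquad
\wh\varphi(t)=\frac1n\sum_i\cos(tn^{\wh H}\Delta^1_iY),\qquad
\wh\alpha=\log_2\frac{\log\wh\varphi(2)}{\log\wh\varphi(1)},
\]
and $\wh d=\wh H-1/\wh\alpha$. Here and below a statistic is given an arbitrary fixed value when its formula is undefined.

\begin{lem}\label{prelim}
Over $\mathcal A_3(R)$ in model \eqref{A}, and over $\mathcal B_4(R)$ in model \eqref{B}, we have $|\wh\alpha-\alpha|+|\wh d-d|=\tO(n^{-1/2})$.
\end{lem}

\subsection{A recovery theorem}

We first remove the fractional integral in \eqref{rep} by the filter
\begin{equation}\label{filter}
\wh Z_i=\frac{n^{\wh d}}{\Gamma(\wh d+1)}\sum_{j=0}^i(-1)^j\binom{\wh d+1}jY_{(i-j)/n},\qquad1\le i\le n.
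\end{equation}
We then separate the drift from the noise by the phase of a local empirical characteristic function. Split $\{1,\dots,n\}$ into consecutive blocks $B$ with lengths between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$, and let $B(i)$ be the block containing $i$. With the argument taken in $(-\pi,\pi]$, put
\[
\wh u=n^{1/\wh\alpha},\qquad\wh b_i=\wh u^{-1}\arg\sum_{j\in B(i)}\exp(\ii\wh u\wh Z_j).
\]
For a complex $\phi\in C^1[0,1]$ we estimate $L(\phi)=\int_0^1\phi\,dL$ and $b(\phi)=\int_0^1\phi(t)b_t\,dt$ by
\[
\wh L(\phi)=\sum_{i=1}^n\phi(i/n)(\wh Z_i-\wh b_i),\qquad\wh b(\phi)=\sum_{i=1}^n\phi(i/n)\wh b_i .
\]
Write $\mathcal E(\phi)=|\wh L(\phi)-L(\phi)|+|\wh b(\phi)-b(\phi)|$ and $\|\phi\|_n=\|\phi\|_\infty+n^{-1/2}\|\phi'\|_\infty$.

\begin{theo}\label{recover}
Consider $\mathcal A_3(R)$ in model \eqref{A}, or $\mathcal B_4(R)$ in model \eqref{B}. For any non-random probability measures $\nu_n$ on $\{\phi:\|\phi\|_n\le C\}$,
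\[
\Big(\int\mathcal E(\phi)^2\,\nu_n(d\phi)\Big)^{1/2}=\tO(\eps).
\]
\end{theo}

Earlier results on noise recovery, such as \cite{FF,Sau}, invert a given kernel using the whole past. Here the kernel is unknown and the window is bounded.

\section{Statistical inference for the process started at rest}\label{sec3}

Let $e_z(t)=e^{-zt}$, and define the Laplace transforms
\[
\Lambda(z)=L(e_z),\qquad K(z)=\int_0^1e^{-zt}k(t)\,dt .
\]
In model \eqref{A}, $b(e_z)$ equals $K(z)\Lambda(z)$ up to a term of order $e^{-\Re z}$, caused by the end of the window. On the line $z=\lambda+\ii y$ this term has the size of the statistical error. Let $\wh K(z)$ be the point of the closed unit disc nearest to $\wh b(e_z)/\wh L(e_z)$, and set
\begin{equation}\label{est}
\wh f(x)=1+\frac{\Gamma(\wh d+1)}{2\pi}\int_{|y|\le\sqrt n}e^{zx}(xz)^{-\wh d}\,\wh K(z)\,\frac{dy}z,\qquad z=\wh\lambda+\ii y .
\end{equation}
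Here $\wh\lambda=\lfloor(1/\wh\alpha-1/2)\log n\rfloor$ estimates $\lambda$. The estimator does not involve $\sigma,\alpha,H$ or $R$.

\begin{theo}\label{main}
Consider model \eqref{A} with $1<\alpha<2$ and $1/\alpha\le H<1$, and let $\gamma=1/\alpha-1/2$.

\noindent(i) (Upper bound) For every $x_0\in(0,1)$ we have, over $\mathcal A_3(R)$,
\[
\sup_{x_0\le x\le1}n^{\gamma(1-x)}|\wh f(x)-f(x)|=\tO(1).
\]
(ii) (Lower bound) Let $x\in(0,1]$, $m\ge3$ and $\rho,\eta>0$. Let $f_0\in C^3[0,1]$ with $f_0(0)=1$, and put $\mathcal U=\{f:f(0)=1,\ \|f-f_0\|_{C^m}\le\rho\}$. Then
\[
\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{f\in\mathcal U}\ \PP_f\big(|T_n-f(x)|\le n^{-\gamma(1-x)-\eta}\big)=0 .
\]
The supremum is over all estimators based on $(Y_{i/n})_{i\le n}$, which may use $(\sigma,\alpha,H)$.
\end{theo}

Thus the minimax exponent over $\mathcal A_m(R)$ is $\gamma(1-x)$ for all $m\ge3$ and $R>1$. To see where it comes from, suppose that $\Lambda(z)=0$ and $\Re z=\lambda$. Adding $\eps e^{zt}$ to $k(t)$ changes the drift by
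\[
\eps\int_0^te^{z(t-s)}dL_s=-\eps\int_t^1e^{-z(s-t)}dL_s,
\]
which is at the noise level on the whole window. Yet the perturbation has modulus $\eps^{1-x}$ at lag $x$. If $|z|$ is at most a power of $\log n$, its derivatives cost only logarithmic factors, so extra smoothness does not exclude it.

\begin{rem}
If $L$ were a Brownian motion, all $f\in\mathcal A_3(R)$ would give equivalent laws, by \eqref{rep} and \cite{Hi}. The difference is due to the small jumps of $L$ rather than to its heavy tails. Indeed, both parts of Theorem \ref{main} say that certain events determined by $(L_t)_{0\le t\le1}$ have vanishing probability. They therefore hold for any driving process whose law on $[0,1]$ is absolutely continuous with respect to that of $L$. By \cite[Theorem 33.1]{Sa} this includes symmetric exponentially tempered stable processes, which have moments of all orders.
\end{rem}

\section{Statistical inference in the stationary increments case}\label{sec4}

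\subsection{Derivatives at the origin}

In model \eqref{B} the drift contains the unknown contribution $r$ of the past. Since $r$ is smooth, it can be suppressed by test functions with vanishing moments. Fix $m\ge4$ and a non-zero real $\psi\in C_c^\infty(0,1)$. Put $J=m-3$, $h=\eps^{1/(J+1)}$ and
\[
\phi_{l,j}(t)=(-1)^j\psi^{(J-j)}\big((t-1/2)/\wh h-l\big),\qquad1\le l\le J,\quad0\le j\le J,
\]
where $\wh h=\exp(-\wh\lambda/(J+1))$ estimates $h$. Let $(\wh a_1,\dots,\wh a_J)$ solve the linear system
\begin{equation}\label{system}
\wh b(\phi_{l,0})=\sum_{j=1}^J\wh a_j\,\wh h^j\,\wh L(\phi_{l,j}),\qquad1\le l\le J,
\end{equation}
and set $\wh f_j=j\,\mathrm B(j,\wh d+1)\,\wh a_j$, where $\mathrm B$ is the Beta function.

\begin{theo}\label{jet}
Consider model \eqref{B} with $1<\alpha<2$ and $1/\alpha\le H<1$. Over $\mathcal B_m(R)$, $m\ge4$,
\[
\wh f_j-f^{(j)}(0)=\tO\big(\eps^{1-(j+1/\alpha)/(m-2)}\big),\qquad1\le j\le m-3 .
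\]
\end{theo}

For example, take $f(x)=e^{-\theta x}$ or $f(x)=(1+x)^{-\theta}$ with $\theta\ge0$. Then $\theta=-f'(0)$ is estimated with error $O_\PP(n^{-\gamma+\eta})$ for any given $\eta>0$, by choosing $m$ large.

\subsection{The whole kernel}

Let $M=(M_j)_{j\ge0}$ be a positive sequence with $M_0>1$ and $M_j^2\le M_{j-1}M_{j+1}$. Define
\[
\mathcal B(M)=\{f\in C^\infty[0,\infty):\ f(0)=1,\ |f|\le M_0,\ |f^{(j)}(x)|\le M_j/(1+x)\text{ for }j\ge1\}.
\]
The class is called quasi-analytic if $\sum_jM_{j-1}/M_j=\infty$. In that case, by the Denjoy--Carleman theorem \cite[Section 1.3]{Ho}, a function $v$ with $|v^{(j)}|\le CM_j$ and $v^{(j)}(0)=0$ for all $j\ge0$ vanishes identically.

\begin{theo}\label{dich}
Consider model \eqref{B} with $1<\alpha<2$ and $1/\alpha\le H<1$, and let $M$ be as above.

\noindent(i) (Quasi-analytic case) If $\sum_jM_{j-1}/M_j=\infty$, there are estimators $\widetilde f_n$, depending only on $M$ and $(Y_{i/n})_{i\le n}$, such that for all $T,\eta>0$
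\[
\sup_{f\in\mathcal B(M)}\PP_f\Big(\sup_{0\le x\le T}|\widetilde f_n(x)-f(x)|>\eta\Big)\to0 .
\]
(ii) (Non-quasi-analytic case) If $\sum_jM_{j-1}/M_j<\infty$ and $x>0$, no sequence of estimators converges to $f(x)$ in $\PP_f$-probability for every $f\in\mathcal B(M)$. This holds even if $(\sigma,\alpha,H)$ is known and $(Y_t)_{t\in[0,1]}$ is observed.
\end{theo}

Among the classes $\mathcal B(M)$, the impossibility stated in \cite[Remark 3.3]{MOP} is therefore true exactly for those that are not quasi-analytic.

\begin{rem}
We do not determine the logarithmic factors in Theorem \ref{main} or the rates in Theorem \ref{dich}(i). The case $H<1/\alpha$, where the paths are unbounded, is not treated.
\end{rem}

\section{Proofs}\label{sec5}

We write $I_i=((i-1)/n,i/n]$ and $L^*=\sup_{0\le t\le1}|L_t|$, and we extend $b$ by zero outside $(0,1]$. Let $Z_i$ be defined as in \eqref{filter} with $d$ in place of $\wh d$. By \eqref{rep},
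\begin{equation}\label{Z}
Z_i=\int_0^1\kappa(i-ns)\,(dL_s+b_s\,ds).
\end{equation}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma \ref{drift}]
Let $q(x)=x^{-d}1_{\{x>0\}}/(\Gamma(1-d)\Gamma(1+d))$. Then $q*p(x)=x_+$, so convolution with $p$ and convolution with $q$ are injective on $L^1[0,1]$. The function
\[
q*g(x)=x\int_0^1q(1-v)v^df(xv)\,dv
\]
is in $C^m[0,1]$, with value $0$ and derivative $1$ at the origin. Put $k=(q*g)''$. Then $q*g=x_++x_+*k=q*(p+p*k)$. This proves the claims about $k$, and Fubini's theorem gives \eqref{rep} in model \eqref{A}.

In model \eqref{B} there is the additional term $S_t=\int_{-\infty}^0\{g(t-s)-g(-s)\}\,dL_s$. For $1\le j\le m$ we have $|g^{(j)}(x)|\le C(x^{d-j}+x^{d-1})$. Since $H<1$, this gives $\|g^{(j)}\|_{L^\alpha(t,\infty)}\le Ct^{H-j}$ for $t\le1$. By the stochastic Fubini theorem, $S$ has weak derivatives up to order $m$ on $(0,1]$, and $\E|S^{(j)}_t|\le Ct^{H-j}$ for $0\le j\le m$. Consequently
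\[
U_t=q*S(t)=t^{1-d}\int_0^1q(1-v)S_{tv}\,dv
\]
is in $C^{m-1}(0,1]$, and $\E|U^{(j)}_t|\le Ct^{1+1/\alpha-j}$. Put $r=U''$, which is integrable and satisfies \eqref{rbound}. Both $U_t$ and $U_t'$ tend to $0$ in mean as $t\to0$. Hence $q*S=x_+*r=q*p*r$, and $S=p*r$.
\end{proof}

\begin{lem}\label{aver}
Under the assumptions of Lemma \ref{drift}, $\E\|b\|_{L^1}\le C$ and
\begin{equation}\label{mod}
\E\int_\R|b_{t+v}-b_t|\,dt\le C|v|^{1/\alpha},\qquad v\in\R .
\end{equation}
If $|\Psi(x)|\le C(1+|x|)^{d-2}$, then
\begin{equation}\label{av}
\sum_{i=1}^n\E\Big|\int\Psi(i-ns)b_s\,ds-\Big(\int\Psi\Big)\int_{I_i}b_t\,dt\Big|\le Cn^{-1/\alpha}.
\end{equation}
\end{lem}

\begin{proof}
On $[0,1]$ the process $k*dL$ has bounded first moments, and its increments over a length $v$ have first moments at most $Cv^{1/\alpha}$. By \eqref{rbound}, the contribution of $r$ to \eqref{mod} for $0<v<1/2$ is at most $C\int_0^{2v}t^{1/\alpha-1}dt+Cv\int_v^1t^{1/\alpha-2}dt+Cv$. This proves the first two claims.

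The $i$th difference in \eqref{av} equals $n\int_{I_i}\int_\R\Psi(i-ns)(b_s-b_t)\,ds\,dt$. For $t\in I_i$ we have $|\Psi(i-ns)|\le C(1+n|s-t|)^{d-2}$. The sum is therefore at most $Cn\int(1+n|v|)^{d-2}|v|^{1/\alpha}dv$, which is $Cn^{-1/\alpha}$ because $H<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{prelim}]
Let $X$ be the process \eqref{B} with $f\equiv1$ and the same $L$. Since $2>H+1/\alpha$, \cite[Theorem 2.2]{MOP} shows that the averages over $i$ of $|n^H\Delta_i^lX|^{1/4}$ and $\cos(tn^H\Delta_i^1X)$ are within $O_\PP(n^{-1/2})$ of their means, for $l,t\in\{1,2\}$. These means have the form $c_1l^{H/4}$ and $\exp(-c_2t^\alpha)$ with $c_1,c_2>0$.

By Lemma \ref{drift}, $Y-X$ is the convolution of $p$ with a difference of two drifts. The function $\Psi(x)=p(x)-2p(x-l)+p(x-2l)$ satisfies the bound in Lemma \ref{aver}. Its integral is zero, since its primitive is $O(x^{d-1})$. Hence $\sum_i\E|n^H\Delta^l_i(Y-X)|\le C$.

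It follows that replacing $X$ by $Y$ changes the above averages by $O(n^{-1/2})$ in mean. For the cosine this is clear. For the power use $||x+y|^{1/4}-|x|^{1/4}|\le C|y|^{1/2}|x|^{-1/4}$, the Cauchy--Schwarz inequality and $\E|n^H\Delta_i^lX|^{-1/2}\le C$. Thus $\wh H-H=\tO(n^{-1/2})$. Replacing $n^H$ by $n^{\wh H}$ changes the cosine averages by at most $2|n^{\wh H-H}-1|\,n^{-1}\sum_i|n^H\Delta^1_iY|=\tO(n^{-1/2})$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{recover}}

\emph{Step 1: approximation of $\wh Z_i$.} Put $u=n^{1/\alpha}$ and $\xi_i=u\int_\R\kappa(i-ns)\,dL_s$. The sequence $(\xi_i)$ is stationary and symmetric, and its law does not depend on $n$. Let $\bar b_i$ be the average of $\int_{I_j}b$ over $j\in B(i)$. By \eqref{mod},
\begin{equation}\label{bbar}
\sum_i\E\Big|\bar b_i-\int_{I_i}b\Big|\le Cn^{-1/(2\alpha)}\le C\eps .
\end{equation}
As $b$ has compact support, telescoping gives $\sup_t\int_t^{t+v}|b|\le\|b_{\cdot+v}-b\|_{L^1}$. Taking $v=2n^{-1/2}$ we obtain
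\begin{equation}\label{small}
\E\max_iu|\bar b_i|\le Cn^{1/(2\alpha)-1/2}\to0 .
\end{equation}
Negative times contribute at most $Ci^{1/\alpha-2}$ to $\xi_i$ in mean, which is summable in $i$. So \eqref{Z}, \eqref{av} and \eqref{bbar} yield $\sum_i\E|Z_i-\xi_i/u-\bar b_i|\le C\eps$. In particular $\sum_i\E|Z_i|\le Cn/u$.

With $\eta=\wh d-d$ we have
\[
\wh Z_i=\frac{\Gamma(d+1)}{\Gamma(\wh d+1)}\,n^\eta\sum_{j=0}^{i-1}(-1)^j\binom\eta jZ_{i-j},\qquad\sum_{j=1}^n\Big|\binom\eta j\Big|\le\prod_{j=1}^n\Big(1+\frac{|\eta|}j\Big)-1 .
\]
Note that $n^{-1/2}\cdot n/u=\eps$. Lemma \ref{prelim} therefore gives $\wh u/u-1=\tO(n^{-1/2})$ and
\begin{equation}\label{delta}
\sum_i|\wh Z_i-Z_i|=\tO(\eps),\qquad\frac1u\sum_i|\delta_i|=\tO(\eps),\quad\text{where }\delta_i=\wh u\wh Z_i-\xi_i-\wh u\bar b_i .
\end{equation}

\emph{Step 2: the drift.} Let $c_0=\E e^{\ii\xi_1}>0$ and $w_B=|B|^{-1}\sum_{j\in B}(e^{\ii\xi_j}-c_0)$. By \eqref{cov} and \eqref{spline}, the covariances of $e^{\pm\ii\xi_0}$ and $e^{\pm\ii\xi_l}$ are $O(l^{-\alpha})$ and hence summable. Thus
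\begin{equation}\label{var}
\E|w_B|^2\le C/|B|,\qquad\E\Big|\sum_{j=1}^na_j\sin\xi_j\Big|^2\le Cn\max_j|a_j|^2
\end{equation}
for non-random $a_j$. For $\theta\in[-1,1]$ and complex $w,\delta$ with $|w|\le2$,
\[
\big|\arg\big(e^{\ii\theta}(c_0+w)+\delta\big)-\theta-\Im w/c_0\big|\le C(|w|^2+|\delta|).
\]
This is Taylor's formula if $|w|+|\delta|\le c_0/2$, and otherwise it holds because the left side is bounded. By \eqref{small}, with probability tending to one we may apply it in all blocks with $\theta=\wh u\bar b_i$. We get
\[
\sum_i\Big|\wh b_i-\bar b_i-\frac{\Im w_{B(i)}}{c_0\wh u}\Big|\le\frac C{\wh u}\Big(\sum_B|B||w_B|^2+\sum_i|\delta_i|\Big)=\tO(\eps).
\]
Let $\bar\phi_j$ be the average of $\phi(i/n)$ over $i\in B(j)$. Using \eqref{bbar} and $\|\phi'\|_\infty/n\le C\eps$, we conclude that
\[
\sup_{\|\phi\|_n\le C}\Big|\wh b(\phi)-b(\phi)-\frac1{c_0\wh u}\sum_j\bar\phi_j\sin\xi_j\Big|=\tO(\eps).
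\]
By \eqref{var} and Fubini's theorem, the $L^2(\nu_n)$-norm of the last term is $\tO(\sqrt n/u)=\tO(\eps)$.

\emph{Step 3: the sum of noise and drift.} Let $\phi_n(s)=\sum_{i=1}^n\phi(i/n)\kappa(i-ns)$. By \eqref{Z}, \eqref{av} and \eqref{delta},
\[
\sup_{\|\phi\|_n\le C}|\wh L(\phi)+\wh b(\phi)-L(\phi_n)-b(\phi)|=\tO(\eps).
\]
We have $\sup_x\sum_i|x+i||\kappa(x+i)|<\infty$, by \eqref{spline} if $d>0$ and trivially if $d=0$. The partition of unity in \eqref{spline} then gives, for $s\in[0,1]$,
\[
|\phi_n(s)-\phi(s)|\le C\|\phi'\|_\infty/n+C\|\phi\|_\infty(1+n(1-s))^{-1}.
\]
So $\|\phi_n-\phi\|_{L^2[0,1]}\le Cn^{-1/2}$. After removing the jumps larger than a fixed constant, $L$ is a square integrable martingale, and it agrees with the original process on $[0,1]$ with probability as close to one as we wish. The It\^o isometry shows that the $L^2(\nu_n)$-norm of $L(\phi_n-\phi)$ is $O_\PP(n^{-1/2})$. This term does not depend on $f$, and the proof is complete.\qed

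\subsection{Proof of Theorem \ref{main}(i)}

By Lemma \ref{prelim}, with probability tending to one uniformly in $f$, $\wh\lambda$ is one of the at most five integers within distance $2$ of $\lambda$. It therefore suffices to treat a non-random line $z=\lambda'+\ii y$ with $|\lambda'-\lambda|\le2$. We first control small values of $\Lambda$ on this line.

\begin{lem}\label{ball}
For large $n$, $\ \E\int_{|y|\le\sqrt n}(|\Lambda(z)|\vee\eps)^{-2}\,|z|^{-1}dy\le C\lambda^5$.
\end{lem}

\begin{proof}
Put $\eta=y/\lambda'$. The variable $(\lambda')^{1/\alpha}\Lambda(z)$ has the law of $\int_0^{\lambda'}e^{-s}e^{-\ii\eta s}dL_s$. For real $a_1,a_2$,
\[
\int_0^1|a_1\cos\eta s+a_2\sin\eta s|^\alpha ds\ge c\,\big(a_1^2+(1\wedge\eta^2)a_2^2\big)^{\alpha/2}.
\]
For $|\eta|\ge2\pi$ this follows from periodicity. For $|\eta|\le2\pi$ it follows by compactness, as the functions $\cos\eta s$ and $\eta^{-1}\sin\eta s$ are linearly independent, also in the limit $\eta=0$. By Fourier inversion, for $y\ne0$ the variable $\Lambda(z)$ has a planar density bounded by $C\lambda^{2/\alpha}(1+\lambda/|y|)$. Hence
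\[
\E(|\Lambda(z)|\vee\eps)^{-2}\le\min\{\eps^{-2},\,C\lambda^4(1+1/|y|)\},
\]
and integration in $y$ gives the claim.
\end{proof}

Integration by parts gives $|K(z)|\le C/|z|$, which is at most $1$ for large $n$. The product $K\Lambda$ is the Laplace transform of $t\mapsto\int_{(t-1)_+}^{t\wedge1}k(t-s)\,dL_s$, $t\in[0,2]$. This function equals $b$ on $[0,1]$ and is bounded by $CL^*$. Thus $|b(e_z)-K(z)\Lambda(z)|\le C\eps L^*$. With $\mathcal E_z=\mathcal E(e_z)+C\eps L^*+\eps$ we claim that
\[
|\wh K(z)-K(z)|\le\frac{4\,\mathcal E_z}{|\Lambda(z)|\vee\eps}.
\]
If $|\Lambda(z)|\le2\mathcal E_z$, the right side is at least $2$. Otherwise $|\wh L(e_z)|\ge|\Lambda(z)|/2$ and $|\wh b(e_z)-K(z)\wh L(e_z)|\le\mathcal E_z$, and projection on the unit disc does not increase the distance to $K(z)$. This proves the claim.

For $|y|\le\sqrt n$ we have $\|e_z\|_n\le C$. Apply Theorem \ref{recover} with $\nu_n$ proportional to $dy/|z|$. Together with Lemma \ref{ball} and the Cauchy--Schwarz inequality, it gives
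\begin{equation}\label{Kerr}
\int_{|y|\le\sqrt n}|\wh K(z)-K(z)|\,\frac{dy}{|z|}=\tO(\eps).
\end{equation}
Extend $k$ by zero. The Laplace transform $\Gamma(d+1)z^{-d-1}K(z)$ of the continuous function $p*k$ is integrable on our line. Hence
\[
f(x)=1+\frac{\Gamma(d+1)}{2\pi}\int_\R e^{zx}(xz)^{-d}K(z)\,\frac{dy}z,\qquad0<x\le1 .
\]
Compare this with \eqref{est} for $x\in[x_0,1]$, noting that $|e^{zx}|\le C\eps^{-x}$. The range $|y|>\sqrt n$ contributes at most $C\eps^{-x}n^{-1/2}$. Replacing $K$ by $\wh K$ costs $\eps^{-x}\tO(\eps)$ by \eqref{Kerr}. Replacing $d$ by $\wh d$ costs $\eps^{-x}\tO(n^{-1/2})$ by Lemma \ref{prelim}. These bounds are uniform in $x$.\qed

\subsection{Proof of Theorem \ref{main}(ii)}

Fix $\delta\in(0,1/2)$ with $4\gamma\delta<\eta$, and let
\[
Q_n=\{z:\ (1-\delta)\lambda\le\Re z\le\lambda,\ |\Im z|\le\lambda^2\}.
\]

\subsubsection{Zeros of the Laplace transform of the noise}

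The next proof follows Bohr's method for Dirichlet series, which combines the theorems of Kronecker and Rouch\'e; see \cite[Chapter XI]{Ti}.

\begin{lem}\label{zeros}
The probability that $\Lambda$ has a zero in $Q_n$ tends to one.
\end{lem}

\begin{proof}
By self-similarity it suffices to find a zero of $F_\lambda(w)=\int_0^\lambda e^{-ws}dL_s$ with $1-\delta\le\Re w\le1$ and $|\Im w|\le\lambda$. Let $U$ be the closed disc with centre $w_0=1-\delta/2$ and radius $\delta/4$. Put
\[
F(w)=e^{-w_0}-e^{-w}=w\int_0^\infty e^{-wt}\chi(t)\,dt,\qquad\chi=e^{-w_0}-1_{[1,\infty)}.
\]
Then $F(w_0)=0$ and $c_1=\min_{\partial U}|F|>0$. We approximate $F$ by a vertical translate of $F_\lambda$.

For $1<t_0<\lambda$ and $a>0$, let $s_1<s_2<\dots$ be the finitely many times in $[0,t_0]$ with $|\Delta L_{s_j}|>a$. Write $F_\lambda=P+\widetilde P$ with $P(w)=\sum_j\Delta L_{s_j}e^{-ws_j}$. The remainder $\widetilde P$ is independent of $P$, and $\E|\widetilde P(w)|\le C(a^{1-\alpha/2}+e^{-t_0/2})$ for $\Re w\ge1/2$. Let $\beta>0$. By Cauchy's formula and Markov's inequality, we can fix $t_0$ such that, for all small $a$ and all $\lambda>t_0$,
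\begin{equation}\label{rest}
\sup_{y\in\R}\PP\Big(\sup_{w\in U}|\widetilde P(w+\ii y)|\ge c_1/2\Big)\le\beta .
\end{equation}

Define $\Sigma(t)=\sum_{s_j\le t}\varsigma_j|\Delta L_{s_j}|$ recursively, with $\varsigma_j=1$ if $\Sigma(s_j-)\le\chi(s_j)$ and $\varsigma_j=-1$ otherwise. Then $|\Sigma|\le1+\max_{0\le s\le t_0}|\Delta L_s|$ for every $a$. We claim that almost surely $\Sigma(t)\to\chi(t)$ as $a\to0$, for each $t\in(0,t_0]\setminus\{1\}$ that is not a jump time.

Given $\beta'>0$, choose an interval $(t',t]$ on which $\chi$ is constant and all jumps are smaller than $\beta'$ in modulus. The moduli of these jumps have infinite sum, since $\alpha>1$. As $\Sigma$ is bounded, the signs $\varsigma_j$ must change within this interval when $a$ is small. From the first change until time $t$ we have $|\Sigma-\chi|\le\beta'$. This proves the claim. Since $t_0$ is almost surely not a jump time, dominated convergence gives
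\[
\sum_j\varsigma_j|\Delta L_{s_j}|e^{-ws_j}=w\int_0^\infty e^{-wt}\Sigma(t)\,dt\longrightarrow F(w)\quad\text{uniformly on }U,\text{ almost surely}.
\]

The $s_j$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the numbers $e^{-\ii ys_j}$ can be brought simultaneously as close as we wish to $\varsigma_j\operatorname{sign}\Delta L_{s_j}$. Fix $a$ small. With probability at least $1-\beta$ there is then a rational $y$ with $\sup_U|P(\cdot+\ii y)-F|<c_1/2$. Take the first such $y$ in a fixed enumeration. It is a function of $P$ and does not depend on $\lambda$. By independence, \eqref{rest} and Rouch\'e's theorem, $F_\lambda$ has a zero in $U+\ii y$ with probability at least $1-2\beta$. Finally, the probability that $y$ exists and $|y|>\lambda-1$ tends to zero.
\end{proof}

\subsubsection{A conditional likelihood}

We parametrise the model by $k\in C^1[0,1]$, through \eqref{fk}. The vector $Z=Z^k$ in \eqref{Z} is an invertible linear function of the data. To obtain an explicit likelihood we use the standard device of conditioning on a subordinator; see for instance \cite{XZ}.

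Write $L_t=W_{\tau(t)}$, with $W$ a Brownian motion and $\tau$ an independent $\alpha/2$-stable subordinator. Let $a\in(0,1)$ be a small constant chosen below. Let $G_j$ and $\tau_j$ be the increments of $L$ and $\tau$ over $((j-1)/n,(j-1+a)/n]$, and let $\mu_j$ be the restriction of $d\tau/\tau_j$ to this interval. Put
\[
L^\circ_t=L_t-\sum_{j=1}^nG_j\mu_j([0,t]),\qquad\mathcal G=\sigma(\tau,L^\circ).
\]
Given $\tau$, the process $L^\circ$ and the vector $G$ are jointly Gaussian and uncorrelated. So, given $\mathcal G$, the $G_j$ are independent $\mathcal N(0,\tau_j)$ variables. By \eqref{Z}, $Z^k=A^kG+\zeta^k$, where $\zeta^k$ is $\mathcal G$-measurable and $A^k=A^0+D^k$ is the lower triangular matrix with
\[
A^0_{ij}=\int\kappa(i-ns)\,\mu_j(ds),\qquad D^k_{ij}=\int\!\!\int_s^1\kappa(i-nt)k(t-s)\,dt\,\mu_j(ds).
\]
Note that $|D^k_{ij}|\le C\|k\|_\infty/n$.

\begin{lem}\label{inverse}
We can choose $a$ such that, for each $R$, the Euclidean operator norm of $(A^k)^{-1}$ is bounded by a non-random constant for all large $n$ and all $\|k\|_\infty\le R$.
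\end{lem}

\begin{proof}
Let $\bar A_{ij}=\kappa(i-j+1)$ and $p_l=p(l+1)-p(l)$. This lower triangular Toeplitz matrix has the symbol
\[
\theta(w)=\sum_{l\ge0}\kappa(l+1)w^l=\frac{(1-w)^{d-1}}{\Gamma(d+1)}\Big(1-\sum_{l\ge1}(p_{l-1}-p_l)w^l\Big),\qquad|w|\le1,\ w\neq1 .
\]
The numbers $p_{l-1}-p_l$ are non-negative with sum one, and the first is positive. So $\theta(w)\ne0$ for $w\ne1$. By \eqref{spline}, $\theta$ is continuous on the closed unit disc and $\theta(1)=1$. Hence $|\theta|\ge c_2>0$ there.

Consider the norm $(\sum_ie^{-2\beta i/n}v_i^2)^{1/2}$ with $\beta>0$. In the associated operator norm $\|\bar A^{-1}\|\le1/c_2$, because $\bar A^{-1}$ has the symbol $1/\theta$. Young's inequality gives
\[
\|A^0-\bar A\|\le\sum_{l\ge0}\sup_{0\le s\le a}|\kappa(l+1-s)-\kappa(l+1)|,\qquad\|D^k\|\le CR(\beta^{-1}+n^{-1}).
\]
The first bound is at most $c_2/4$ for small $a$, by \eqref{spline} and the left continuity of $\kappa$. The second is at most $c_2/4$ for a large fixed $\beta$ and all large $n$. Thus $\|(A^k)^{-1}\|\le2/c_2$, and the Euclidean operator norm is at most $2e^\beta/c_2$.
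\end{proof}

For $\|k\|_\infty\le R$, let $\mathcal L_k$ be the Gaussian density of $Z^k$ given $\mathcal G$. Define
\[
\Omega_n=\Big\{\sum_jG_j^2/\tau_j\le2n,\quad\min_j\tau_j\ge(n\log^2n)^{-2/\alpha}\Big\}.
\]
We have $\PP(\tau_j\le t)\le e\,\E e^{-\tau_j/t}=\exp(1-cn^{-1}t^{-\alpha/2})$. With the law of large numbers this gives $\PP(\Omega_n)\to1$.

\begin{lem}\label{LR}
For large $n$ and all non-random $k,v\in C^1[0,1]$ with $\|k\|_\infty\le R-1$ and $\|v\|_\infty\le\eps^\delta$,
\[
\PP\Big(\Omega_n,\ \|v*dL\|_\infty\le\eps^{1+\delta},\ \frac{\mathcal L_{k+v}}{\mathcal L_k}(Z^k)<\frac12\Big)\le\exp(-\eps^{-\delta}).
\]
\end{lem}

\begin{proof}
We have $(A^{k+v})^{-1}(Z^k-\zeta^{k+v})=G+\ell$, where $\ell=(A^{k+v})^{-1}(Z^k-Z^{k+v})$. By \eqref{Z}, $|Z^k_i-Z_i^{k+v}|\le C\|v*dL\|_\infty/n$. Lemma \ref{inverse} gives $\sum_j\ell_j^2\le C\|v*dL\|^2_\infty/n$.

By triangularity, $\ell_j=t_jG_j+\ell_j'$, where $\ell'_j$ is determined by $\mathcal G$ and $G_1,\dots,G_{j-1}$, and $t_j=-D^v_{jj}/A^{k+v}_{jj}$. Lemma \ref{inverse} also gives $|t_j|\le C\eps^\delta/n$. Now
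\[
\log\frac{\mathcal L_{k+v}}{\mathcal L_k}(Z^k)=\sum_j\log(1+t_j)-\sum_j\frac{t_jG_j^2+\ell_j^2/2}{\tau_j}-N,\qquad N=\sum_j\frac{\ell_j'G_j}{\tau_j}.
\]
On $\Omega_n\cap\{\|v*dL\|_\infty\le\eps^{1+\delta}\}$ we have $\sum_j\ell_j^2/\tau_j\le C\eps^{2\delta}\log^4n$, since $\eps^2=n^{1-2/\alpha}$. On this event the first two sums above tend to zero uniformly, and $V=\sum_j(\ell_j')^2/\tau_j\le\eps^\delta/8$ for large $n$. The event in the lemma is therefore contained in $\{N>1/2,\ V\le\eps^\delta/8\}$. Successive conditioning gives $\E\exp(sN-s^2V/2)=1$ for all $s$. Apply Markov's inequality with $s=4\eps^{-\delta}$.
\end{proof}

\subsubsection{Alternatives selected by the data}

\emph{The prior.} Let $k_0$ correspond to $f_0$ and put $R=\|k_0\|_\infty+2$. Let $k=k_0+\eps^\delta\Xi$, where $\Xi$ is independent of $(W,\tau)$. We take for $\Xi$ an $m$ times integrated Brownian motion plus an independent polynomial of degree $m$ with independent standard normal coefficients. Its paths are in $C^m[0,1]$, and its Cameron--Martin norm is at most $C\|\cdot\|_{C^{m+1}}$. From now on $\PP$ includes the prior, and $Z=Z^k$. By \eqref{fk}, with probability tending to one, $f_k\in\mathcal U$ and $\|k\|_\infty\le R-1$.

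For smooth $v$ with $\|v\|_\infty\le1$ and measurable $\Phi\ge0$, the Cameron--Martin formula gives
\begin{equation}\label{shift}
\E\,\Phi(k,Z)\ge\E\Big[1_{\{\|k\|_\infty\le R-1\}}\,\Phi(k+v,Z)\,\Pi_v(k)\,\frac{\mathcal L_{k+v}}{\mathcal L_k}(Z)\Big].
\end{equation}
Here $\Pi_v$ is the density of the law of $k-v$ with respect to that of $k$. The variable $\log\Pi_v(k)$ is $\mathcal N(-s^2/2,s^2)$ with $s\le C\eps^{-\delta}\|v\|_{C^{m+1}}$.

\emph{The perturbations.} Put $\varrho=\eps^{1-x+4\delta}$. For $z\in Q_n$ let
\[
v_z(t)=\varrho\,\Re\big(e^{zt}/E_z\big),\qquad E_z=x^{-d}e^{zx}\int_0^xs^de^{-zs}ds .
\]
By \eqref{fk}, $f_{k+jv_z}(x)=f_k(x)+j\varrho$ for every $j$. The integral in $E_z$ equals $\Gamma(d+1)z^{-d-1}+O(e^{-x\lambda/4})$, so $|E_z|\ge c\lambda^{-3}\eps^{-(1-\delta)x}$. Hence, uniformly in $z\in Q_n$,
\begin{equation}\label{vz}
\varrho/|E_z|\le C\lambda^3\eps^{1+3\delta},\qquad\|v_z\|_{C^{m+1}}\le C\lambda^{2m+5}\eps^{3\delta}.
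\end{equation}
We have $\int_0^te^{z(t-s)}dL_s=e^{zt}\Lambda(z)-\int_t^1e^{-z(s-t)}dL_s$. Integration by parts in the last term gives
\begin{equation}\label{vL}
\|v_z*dL\|_\infty\le C\lambda^3\eps^{1+3\delta}\big(|\Lambda(z)|/\eps+\lambda^2L^*\big).
\end{equation}

\emph{Choice of $z$.} Let $\mathcal Z_n\subset Q_n$ be an $\eps$-net with at most $C\lambda^3\eps^{-2}$ points. Let $\wh z$ be the first minimiser of $|\wh L(e_z)|$ over $\mathcal Z_n$. It is essential that $\wh z$ depends on the data only, so that it is unaffected by the shift in \eqref{shift}.

The function $z\mapsto\wh L(e_z)-\Lambda(z)$ is entire. Apply Theorem \ref{recover} with the uniform distribution on the $1$-neighbourhood of $Q_n$. The mean value inequality then gives $\sup_{Q_n}|\wh L(e_z)-\Lambda(z)|=\tO(\eps)$. Also $|\Lambda'|\le C\lambda^2L^*$ on $Q_n$, so Lemma \ref{zeros} gives $\min_{\mathcal Z_n}|\Lambda|=\tO(\eps)$. It follows that $\Lambda(\wh z)=\tO(\eps)$, and by \eqref{vL},
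\begin{equation}\label{vhat}
\|v_{\wh z}*dL\|_\infty=\tO(\eps^{1+3\delta}).
\end{equation}

\emph{Conclusion.} Fix an integer $j\ge1$. By \eqref{vz}, for large $n$ and each $z\in\mathcal Z_n$, Lemma \ref{LR} applies to $v=jv_z$ conditionally on $k$, and $\PP(\Pi_{jv_z}(k)<1/2)\le\exp(-\eps^{-\delta})$. These bounds are small enough to be summed over $\mathcal Z_n$. With \eqref{vhat} we find that, with probability tending to one,
\[
\|k\|_\infty\le R-1\qquad\text{and}\qquad\Pi_{jv_{\wh z}}(k)\,\frac{\mathcal L_{k+jv_{\wh z}}}{\mathcal L_k}(Z)\ge\frac14 .
\]
Apply \eqref{shift} with $v=jv_z$ and $\Phi=1\{\wh z=z,\ |T_n-f_k(x)+j\varrho|<\varrho/2\}$, and sum over $z\in\mathcal Z_n$. Uniformly in $T_n$ we obtain
\[
\PP\big(|T_n-f_k(x)+j\varrho|<\varrho/2\big)\ge\tfrac14\,\PP\big(|T_n-f_k(x)|<\varrho/2\big)-o(1).
\]
The events on the left are disjoint for different $j$. Summing over $j\le j_0$ gives
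\[
\limsup_{n\to\infty}\ \sup_{T_n}\ \PP\big(|T_n-f_k(x)|<\varrho/2\big)\le4/j_0
\]
for every $j_0$. Since $\PP(f_k\in\mathcal U)\to1$ and $n^{-\gamma(1-x)-\eta}<\varrho/2$ for large $n$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{jet}}

As in the proof of Theorem \ref{main}(i), we may replace $\wh\lambda$ by a non-random number within distance $2$ of $\lambda$. Then $\wh h$ is non-random and within a constant factor of $\eps^{1/(J+1)}$, and we simply call it $h$. For large $n$ the functions $\phi_{l,j}$ are supported in $(1/2,1)$ and $\|\phi_{l,j}\|_n\le C$.

Put $a_j=k^{(j-1)}(0)$. By \eqref{fk}, $f^{(j)}(0)=j\,\mathrm B(j,d+1)\,a_j$. Taylor's formula for $k$ gives
\[
b_t=\sum_{j=1}^Ja_j\int_0^t\frac{(t-s)^{j-1}}{(j-1)!}\,dL_s+\widetilde b_t,\qquad\widetilde b^{(J)}=k^{(J)}*dL+r^{(J)} .
\]
By Lemma \ref{drift}, $\E|\widetilde b^{(J)}_t|\le C$ on $[1/2,1]$. Since $\phi_{l,j-1}=-h\phi_{l,j}'$, repeated integration by parts yields
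\[
b(\phi_{l,0})=\sum_{j=1}^Ja_jh^jL(\phi_{l,j})+h^J\int\phi_{l,J}(t)\,\widetilde b^{(J)}_t\,dt .
\]
The last term is at most $Ch^{J+1}\le C\eps$ in mean. By Theorem \ref{recover}, the vector $(a_j)$ solves \eqref{system} up to an error $\tO(\eps)$.

The matrix $(h^{-1/\alpha}L(\phi_{l,j}))_{1\le l,j\le J}$ has a law that depends on neither $n$ nor $f$. Its rows are independent. Each row has a density, because $\psi,\dots,\psi^{(J-1)}$ are linearly independent. So the matrix is almost surely invertible. Replacing $L$ by $\wh L$ changes it by $\tO(\eps h^{-1/\alpha})$, which tends to zero, so the inverse remains bounded in probability. Therefore $h^j(\wh a_j-a_j)=\tO(\eps h^{-1/\alpha})$. Lemma \ref{prelim} completes the proof.\qed

\subsection{Proof of Theorem \ref{dich}}

\subsubsection{The quasi-analytic case}

The set $\mathcal B(M)$ is compact in $C^\infty[0,\infty)$ by the Arzel\`a--Ascoli theorem. Equip $\R^{\mathbb N}$ with the metric $\sum_j2^{-j}(1\wedge|a_j-a'_j|)$. The map $\iota(f)=(f^{(j)}(0))_{j\ge1}$ is continuous, and it is injective by the Denjoy--Carleman theorem. Its inverse is therefore uniformly continuous on $\iota(\mathcal B(M))$.

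Use Theorem \ref{jet} with $m=j+3$ for the $j$th coordinate. This gives an estimator $\wh\iota$ of $\iota(f)$ that is consistent uniformly over $\mathcal B(M)$. Fix a dense sequence in $\mathcal B(M)$. Let $\widetilde f_n$ be its first element whose image minimises the distance to $\wh\iota$ up to $1/n$. The distance between $\iota(\widetilde f_n)$ and $\iota(f)$ is at most $1/n$ plus twice the distance between $\wh\iota$ and $\iota(f)$. This proves (i).\qed

\subsubsection{The remote past imitates any smooth function}

For $v\in C^1(\R)$ with $|v(y)|+|v'(y)|=O(|y|^{-3})$, define pathwise
\[
Tv(t)=\int_\R v(t-s)\,dL_s=\int_\R v'(t-s)L_s\,ds .
\]
The last integral converges absolutely, because $|L_s|=O(|s|)$ almost surely as $|s|\to\infty$.

\begin{lem}\label{imitate}
Let $y_0>0$. Almost surely, for every $\phi\in C^\infty[-1,1]$ there is $v\in C^1(\R)$, vanishing on $(-\infty,y_0]$, such that $|v(y)|+|v'(y)|=O(y^{-5})$ and $Tv=\phi$ on $[-1,1]$. It can be chosen measurably in $(L,\phi)$.
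\end{lem}

\begin{proof}
Let $\mathcal X=C^{40}[-1,1]$. Extend the elements of $\mathcal X$ to $4$-periodic $C^{40}$ functions by a bounded linear operator, and expand them in a Fourier series. This gives $\phi=\sum_{l\ge1}c_l(\phi)\psi_l$ on $[-1,1]$, with linear coefficients satisfying $|c_l(\phi)|\le Cl^{-40}\|\phi\|_{\mathcal X}$. Here $\psi_l$ is the $l$th trigonometric function multiplied by a fixed smooth cutoff, which equals one on $[-1,1]$ and is supported in $[-2,2]$. Thus $\|\psi_l\|_{C^j}\le C_jl^j$.

Let $K_0>1$ be a large constant. Divide $(-\infty,-y_0]$ into intervals of length $7$. Call such an interval $l$-good if
\begin{itemize}
\item it contains exactly one jump of modulus greater than $1$, and this jump lies in the middle unit interval and has size at least $K_0l^3$;
\item after removal of this jump, $L$ oscillates by at most $1$ on the interval.
\end{itemize}
Large and small jumps are independent, and a symmetric L\'evy process stays in any neighbourhood of zero for a given time with positive probability. So the intervals are $l$-good independently, each with probability at least $cl^{-3\alpha}\ge cl^{-6}$. Almost surely an $l$-good interval exists for each $l$. By the Borel--Cantelli lemma, for all large $l$ there is one among the first $l^7$ intervals. Let $-y_l$ and $J_l$ be the time and size of the large jump in the first $l$-good interval. Then $y_l\ge y_0+3$ and $\sup_ly_l/l^7<\infty$.

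Put $v_l=\psi_l(\cdot-y_l)/J_l$. For $|t|\le1$ the jump at $-y_l$ contributes exactly $\psi_l(t)$ to $Tv_l(t)$. The remaining contribution comes from $[-y_l-3,-y_l+3]$, and integration by parts gives
\[
\|Tv_l-\psi_l\|_{\mathcal X}\le Cl^{41}/J_l\le Cl^{38}/K_0 .
\]
Define $S\phi=\sum_lc_l(\phi)v_l$ for $\phi\in\mathcal X$. This series converges in the norm $\sup_y|y|^5(|v|+|v'|)$, since $v_l$ has norm $O(l^{33})$. Moreover,
\[
\|TS\phi-\phi\|_{\mathcal X}\le CK_0^{-1}\sum_ll^{-2}\,\|\phi\|_{\mathcal X}\le\tfrac12\|\phi\|_{\mathcal X}
\]
for a suitable non-random $K_0$. Hence $TS$ is invertible on $\mathcal X$ by a Neumann series, and $v=S(TS)^{-1}\phi$ has the required properties.
\end{proof}

\subsubsection{The non-quasi-analytic case}

\emph{A family of kernels.} We use \cite[Theorem 1.3.5]{Ho}. It states that for a summable sequence $a_0\ge a_1\ge\dots>0$ there is a smooth probability density $\omega$, supported in $[0,\sum_ja_j]$, with $|\omega^{(j)}|\le2^j/(a_0\cdots a_j)$. Take $a_j=\min(a_0,2M_{j-1}/M_j)$ with $a_0$ small. Then $|\omega^{(j)}|\le CM_j$ for all $j$, and $\omega$ is supported in $[0,1\wedge(x/4)]$.

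Let $\mu$ be continuous, vanish on $(-\infty,x/2]$ and satisfy $\|\mu\|_*=\sup_y|y^3\mu(y)|<\infty$. Consider the kernel $g=p+\omega*\mu$, which corresponds to $f^\mu(y)=1+y^{-d}\,\omega*\mu(y)$. By the Leibniz rule,
\[
|(f^\mu-1)^{(j)}(y)|\le\frac{C\|\mu\|_*}{(1+y)^3}\sum_{i=0}^j\frac{j!}{(j-i)!}\Big(\frac2x\Big)^iM_{j-i}.
\]
The sequence $M_{l-1}/M_l$ is non-increasing and summable, so $lM_{l-1}/M_l\to0$. Hence
\[
\frac{j!}{(j-i)!}M_{j-i}=M_j\prod_{l=j-i+1}^j\frac{lM_{l-1}}{M_l}\le CM_j(x/4)^i ,
\]
with $C$ independent of $i$ and $j$. Thus there is $c_3>0$ such that $f^\mu\in\mathcal B(M)$ whenever $\|\mu\|_*\le c_3$. If $X$ denotes the process with $f\equiv1$, the process with $f=f^\mu$ is
\[
Y^\mu_t=X_t+T(\omega*\mu)(t)-T(\omega*\mu)(0).
\]

\emph{Two priors.} Fix a smooth $\zeta\ge0$, supported in $[x/2,x+1]$, with $\omega*\zeta(x)>0$. Let $\widetilde W$ be a Brownian motion independent of $L$. Put $y_0=x+1$ and
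\[
\mu_\vartheta(y)=\vartheta\zeta(y)+\beta y^{-4}\,\widetilde W_{y-y_0}1_{\{y>y_0\}},\qquad\vartheta\ge0 .
\]
Fix $\beta>0$ so small that $\PP(\|\mu_0\|_*\le c_3/2)\ge0.9$. The value $f^{\mu_\vartheta}(x)=1+\vartheta x^{-d}\,\omega*\zeta(x)$ is not random, and it is strictly increasing in $\vartheta$.

Condition on $L$, and let $v$ be given by Lemma \ref{imitate} with $\phi=T\zeta$. Then $T(\omega*v)=T(\omega*\zeta)$ on $[0,1]$, so $Y^{\mu_\vartheta}=Y^{\mu_0+\vartheta v}$ on $[0,1]$. Passing from $\mu_0$ to $\mu_0+\vartheta v$ shifts $\widetilde W_{y-y_0}$ by $\vartheta\beta^{-1}y^4v(y)$. This is a Cameron--Martin shift, since $(y^4v)'=O(1/y)$. The total variation distance between the unconditional laws of $Y^{\mu_\vartheta}$ and $Y^{\mu_0}$ on $[0,1]$ is therefore at most
\[
\E\min\big\{1,\ \vartheta\beta^{-1}\|(y^4v)'\|_{L^2}\big\},
\]
which tends to zero with $\vartheta$. Fix $\vartheta>0$ such that this distance is at most $0.1$ and $\vartheta\|\zeta\|_*\le c_3/2$.

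Both priors give mass at least $0.9$ to $\mathcal B(M)$. Suppose that an estimator of $f(x)$ were consistent at every $f\in\mathcal B(M)$. Compare it with the midpoint of $f^{\mu_0}(x)$ and $f^{\mu_\vartheta}(x)$. By dominated convergence, this gives tests between the two laws whose error probabilities sum to at most $0.2+o(1)$. But for any test this sum is at least $0.9$. This contradiction proves (ii).\qed

\end{document}
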